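# A Complexity Dichotomy for Nearest Product State Problems on Stabilizer States

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a set $S$ of pure states of a system of prime-power dimension. Given a stabilizer state $|\psi\rangle$ of $n$ such systems, we want to maximize $|\langle\phi_1,\dots,\phi_n|\psi\rangle|^2$ over all $|\phi_i\rangle\in S$. Grier, Pashayan and Schaeffer classified the complexity of this problem for the 63 sets made of single-qubit stabilizer states. We classify it for every set $S$, finite or infinite, stabilizer or not, in every prime-power dimension. If $S$ is the orbit of one stabilizer state under a subgroup of the Pauli group, the problem is solvable in polynomial time. For every other $S$, it is NP-hard even to approximate the maximum within a factor $2^{cn}$, for some $c=c(S)>0$. All reductions are deterministic and many-one.

## 1 Introduction

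The overlap between two stabilizer states can be computed in polynomial time [2]. Optimizing an overlap over many product states is a different matter. Grier, Pashayan and Schaeffer [1] studied this task when each tensor factor comes from a fixed subset of the six single-qubit stabilizer states. They sorted the subsets into nine classes and proved that two give problems in P, while seven give NP-complete problems.

Several natural problems have the same form but lie outside this list. One is to find the probability of the most likely outcome when a stabilizer state is measured in a non-Pauli basis. Another is the geometric measure of entanglement, in which every local state is allowed. Others concern qudits, or blocks of several qubits. This paper gives one criterion that separates the easy problems of this form from the hard ones.

### 1.1 Problem Statement and Summary of Results

Fix a prime $p$ and an integer $b\ge1$. A *site* consists of $b$ qudits of dimension $p$. It has dimension $d=p^b$ and carries the $b$-qudit Pauli group, which is the usual stabilizer formalism over the field with $d$ elements. Stabilizer states are specified by their generators.

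**Definition 1 (Nearest Product State).** Let $S$ be a non-empty set of unit vectors of one site. In the problem $\mathrm{NPS}(S)$, the input is a stabilizer state $\psi$ on $n$ sites and a number $k\in[n]$. The task is to compute
$$
m(\psi,S,k):=\sup_{\phi_1,\dots,\phi_k\in S}\big\|\big(\langle\phi_1,\dots,\phi_k|\otimes I^{\otimes n-k}\big)|\psi\rangle\big\|_2^2 .
$$
We abbreviate $m(\psi,S,n)$ to $m(\psi,S)$.

**Definition 2.** The set $S$ is *affine* if, up to phases, $S=\{C|x\rangle:x\in T\}$ for a Clifford unitary $C$ and an affine subspace $T\subseteq\mathbb F_p^b$. Equivalently, $S$ is the orbit of a stabilizer state under a subgroup of the Pauli group.

**Theorem 3.** *Let $S$ be any non-empty set of unit vectors of one site.*

1. *If $S$ is affine, then $\mathrm{NPS}(S)$ can be solved exactly in polynomial time.*
2. *Otherwise there is a constant $c>0$ such that the following is NP-hard under deterministic many-one reductions. Given a stabilizer state $\psi$ on $n$ sites and a rational number $t$, distinguish*
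$$
m(\psi,S)\ge p^{t}\qquad\text{from}\qquad m(\psi,S)\le p^{t-cn}.
$$

The amplitudes in $S$ need not be algebraic or even computable, since the reduction uses only a finite amount of information about $S$.

The exponential form of the gap is best possible whenever $S$ spans $\mathbb C^d$. Indeed, some computational basis amplitude of $\psi$ has modulus at least $d^{-n/2}$. Expanding that basis state in vectors of $S$ gives $2^{-O(n)}\le m(\psi,S)\le1$. We make no attempt to optimize $c$.

If $S$ consists of stabilizer states, then $m(\psi,S,k)$ is zero or a power of $p$, and an optimal product state is an efficiently checkable witness. This gives the following.

**Corollary 4.** *For a set $S$ of stabilizer states in any prime-power dimension, deciding whether $m(\psi,S,k)\ge p^{-j}$ for a given integer $j$ is in* P *if $S$ is affine, and is* NP*-complete otherwise.*

The classification in [1] is the case $d=2$ of Corollary 4. Table 1 lists further examples.

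| $d$ | Set $S$ | Complexity | Reference |
|---|---|---|---|
| 2 | one Pauli eigenstate, or one Pauli basis | P | [1] |
| 2 | the other 54 sets of stabilizer states | NP-complete | [1] |
| 2 | any set containing a non-stabilizer state | NP-hard | Theorem 3 |
| 3 | two of the three computational basis states | NP-complete | Corollary 4 |
| 4 | one, two or four Bell states | P | Corollary 4 |
| 4 | three Bell states | NP-complete | Corollary 4 |
| $p^b$ | an orthonormal basis that is not a stabilizer basis | NP-hard | Theorem 3 |
| $p^b$ | all pure states | NP-hard | Theorem 3 |

*Table 1: Examples of the dichotomy. Each hard case is also hard to approximate within $2^{\Omega(n)}$.*

### 1.2 Motivation and Relation to Other Work

*The single-qubit stabilizer classification:* The closest earlier work is [1]. It reduces from linear equations when $S$ contains only part of a basis, and from independent set when $S$ is a union of bases. We keep this division and both source problems. The second case in Section 4.2 adapts their idea that each violated equation should cost a fixed factor in fidelity. Their reductions have linear size, so on gap instances they already give exponential gaps for their seven classes. Their analysis, however, relies on the explicit list of states and on ranks of stabilizer tableaux, and neither is available for a general $S$.

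*Most likely outcomes:* If $S$ is an orthonormal basis, then $m(\psi,S)$ is the largest outcome probability when every site is measured in $S$. Unless P = NP, this is tractable exactly for stabilizer bases. Tilting a qubit's measurement axis away from $Z$ by any small fixed angle makes the problem hard to approximate.

*The geometric measure of entanglement:* If $S$ contains all pure states, then $-\log_2m(\psi,S)$ is the geometric measure $E_g(\psi)$ [5]. Bounds on $E_g$ for graph states appear in [1, 6]. A qubit stabilizer state can be efficiently converted to a graph state by local Cliffords [7]. Theorem 3 therefore shows that $E_g$ of an $n$-qubit graph state is NP-hard to approximate within an additive error $\Omega(n)$. Hardness of the closest product state problem for general input states was proved by Bakshi et al. [8].

*Other dichotomies and techniques:* Our use of gadgets follows the tradition of Schaefer [9]. Kallaugher et al. [10] classify a different product-state problem, in which the interactions of a Hamiltonian are restricted and the local states are free. For a single non-stabilizer state $\phi$ on qubits with algebraic amplitudes, #P-hardness of the exact amplitude $\langle\phi^{\otimes n}|\psi\rangle$ follows from the dichotomy of Cai, Lu and Xia [11]; see [12] for the translation to stabilizer states. Our pointwise powers of vectors resemble the parity checks used to distill pure magic states [13]. The random code in Section 4.3.1 is analyzed by a weighted form of the argument of Zyablov and Pinsker [14].

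## 2 Technical Background

*Registers:* A register is a finite-dimensional vector space $V$ over $\mathbb F_p$ with a chosen basis. Its vectors are the functions $u:V\to\mathbb C$. Put $\omega=e^{2\pi i/p}$ and
$$
\hat u(z)=\sum_{x\in V}\omega^{z\cdot x}u(x),\qquad\text{so that}\qquad \|\hat u\|_2^2=|V|\,\|u\|_2^2 .
$$
We write $|+\rangle$ for the constant function $|V|^{-1/2}$, and $1_T$ for the indicator of a set $T$. A vector is *unbiased* if all its entries have modulus $|V|^{-1/2}$.

*Stabilizer formalism:* We use the following standard facts [2, 3, 4]. A Pauli operator is a product of a translation, multiplication by a character $\omega^{z\cdot x}$, and a scalar of modulus one. We allow all such scalars. Clifford unitaries normalize the Pauli operators, and a *stabilizer basis* is the image of the computational basis under a Clifford.

A unit vector is a stabilizer state if and only if it is an eigenvector of $|V|$ Pauli operators that are distinct up to phase. Its Pauli orbit is then a stabilizer basis, up to phases. The Pauli group acts irreducibly, so a Pauli-invariant set containing a nonzero vector spans $\mathbb C^V$.

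*Stabilizer maps:* A stabilizer map is a composition of Cliffords, preparations $|0\rangle$, postselections $\langle0|$, and scalars $p^{\pm1/2}$. These maps are closed under adjoints and tensor products. They include the Fourier transform and the substitution $u\mapsto u\circ\ell$ for any affine map $\ell$. Hence they also include restriction to a subspace, summation over cosets, and the pointwise product $u\otimes v\mapsto uv$.

A *stabilizer vector* is the image of the scalar $1$ under a stabilizer map. It is either zero or a stabilizer state times an integer power of $\sqrt p$. The Gottesman–Knill algorithm finds its norm and its generators in polynomial time.

*Hulls:* All sets of vectors below are non-empty. For a compact $K\subseteq\mathbb C^V$ and a vector $\psi$ on $n$ copies of $V$, which we again call sites, define
$$
\|\psi\|_K=\max_{u_1,\dots,u_n\in K}|\langle u_1,\dots,u_n|\psi\rangle| .
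$$
Let $\operatorname{hull}K$ be the set of sums $\sum_i c_iu_i$ with $u_i\in K$ and $\sum_i|c_i|\le1$. Expanding each factor shows that
$$
K\subseteq\rho\operatorname{hull}K'\quad\Longrightarrow\quad\|\psi\|_K\le\rho^n\|\psi\|_{K'} . \tag{1}
$$
Suppose that $K$ spans $\mathbb C^V$ and that $K_j\to K$ in Hausdorff distance. Then for every $\rho>1$ and all large $j$,
$$
K\subseteq\rho\operatorname{hull}K_j\qquad\text{and}\qquad K_j\subseteq\rho\operatorname{hull}K . \tag{2}
$$
To see this, note that the one-site functions $\|\cdot\|_{K_j}$ are the support functions of the hulls. On the unit sphere they converge uniformly to $\|\cdot\|_K$, which is bounded away from zero there.

## 3 Classification

We first extend the problem to sets of unnormalized vectors. We then reduce Theorem 3 to the results of Section 4.

**Definition 5.** A compact set $K\subseteq\mathbb C^V$ is *hard* if, for some $c>0$, the following is NP-hard under deterministic many-one reductions. Given a stabilizer vector $\psi$ on $n\ge1$ sites and a rational $t$, distinguish $\|\psi\|_K\ge p^t$ from $\|\psi\|_K\le p^{t-cn}$.

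Our thresholds $t$ will contain terms $j\log_p\lambda$, where $j=O(n)$ is an integer and $\lambda$ is a fixed real number. Replacing $\log_p\lambda$ by a fixed rational approximation loses an arbitrarily small part of $c$. We do this without further comment.

A *gadget over $K$* is a set of the form
$$
K'=\{\lambda M(u_1\otimes\dots\otimes u_N):u_1,\dots,u_N\in K\},
$$
where $N\ge1$, the scalar $\lambda>0$ and the stabilizer map $M$ are fixed.

**Lemma 6.** *A compact set $K$ is hard if some gadget over $K$ is hard. It is also hard if a sequence of gadgets over $K$ on a register $W$ converges to a hard set that spans $\mathbb C^W$.*

*Proof.* We have $\|\psi\|_{K'}=\lambda^n\|(M^\dagger)^{\otimes n}\psi\|_K$, and $(M^\dagger)^{\otimes n}\psi$ is a stabilizer vector on $Nn$ sites. This proves the first claim. For the second, suppose the limit is hard with constant $c$. By (1) and (2) with $\rho=p^{c/3}$, every sufficiently late gadget in the sequence is hard. ∎

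**Definition 7.** The *envelope* of a compact set $K$ is the function $x\mapsto\max_{u\in K}|u(x)|$. It is *flat* if it is a constant multiple of the indicator of an affine subspace. A compact set $S$ is *even* if the gadget $CS^{\otimes n}$ has a flat envelope for every $n$ and every Clifford $C$ on $n$ sites.

Write $\mathcal PS$ for the set of all $Pu$ with $P$ a Pauli operator and $u\in S$. The next lemma lets us replace an even set $S$ by $\mathcal PS$.

**Lemma 8.** *Let $S$ be an even compact set of unit vectors.*

1. *If $\mathcal PS$ is a stabilizer basis up to phases, then $S$ is affine.*
2. *If $\mathcal PS$ is hard, then $S$ is hard.*

*Proof.* For the first claim, choose a Clifford $C$ that maps the stabilizer basis to the computational basis. The envelope of $CS$ is the indicator of the labels that occur in $CS$. It is flat, so these labels form an affine subspace.

For the second claim, let $\mathcal G$ be the group of one-site Pauli operators that fix every vector of $S$. It has a nonzero fixed vector, so it is a stabilizer group. Fix a stabilizer state $s$ in its code space.

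Given a stabilizer state $\psi$, compute a Clifford $C$ with $C\psi\propto|0\rangle$, and let $w$ be the envelope of $CS^{\otimes n}$. The states $\psi_x=C^\dagger|x\rangle$ form the Pauli orbit of $\psi$ up to phases. Hence
$$
\|\psi_x\|_S=w(x),\qquad \|\psi\|_{\mathcal PS}=\max_xw(x).
$$
Use the Gottesman–Knill algorithm to find an $x$ with $\langle\psi_x|s^{\otimes n}\rangle\ne0$. We claim that $w(x)>0$. Since $w$ is flat, this gives $\|\psi_x\|_S=\|\psi\|_{\mathcal PS}$. Thus $\psi\mapsto\psi_x$ is the required reduction, and it extends to stabilizer vectors by scaling.

Suppose that $w(x)=0$. The support of $w$ is affine, so some affine function $h$ with values in $\mathbb F_p$ vanishes on it and has $h(x)\ne0$. The Pauli operator
$$
P=C^\dagger\operatorname{diag}(\omega^{h})\,C=P_1\otimes\dots\otimes P_n
$$
fixes every vector in $S^{\otimes n}$. Thus every vector of $S$ is an eigenvector of each $P_i$. Varying one factor at a time shows that the eigenvalue depends only on $i$.

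These $n$ eigenvalues multiply to $1$, so we may rescale the $P_i$ to lie in $\mathcal G$. Then $P$ fixes $s^{\otimes n}$, whereas $P\psi_x=\omega^{h(x)}\psi_x$. The two states are therefore orthogonal, a contradiction. ∎

*Proof of Theorem 3.* Part 1 is Lemma 9 below. For part 2, replace $S$ by its closure. This does not change $m$. The set remains non-affine, because affine sets are finite up to phases.

If $S$ is not even, then it is hard by Theorem 10 and Lemma 6. If $S$ is even, then $\mathcal PS$ is not a stabilizer basis, by Lemma 8. Theorem 12 shows that $\mathcal PS$ is hard, and Lemma 8 then shows that $S$ is hard.

Finally, normalize the stabilizer vector produced by the reduction and adjust the threshold. If the vector is zero, output a fixed No instance instead. The result follows because $m(\psi,S)=\|\psi\|_S^2$. ∎

## 4 Complexity Results

Section 4.1 gives the algorithm. Section 4.2 treats envelopes that are not flat, which play the role of the partial bases in [1]. Section 4.3 treats Pauli-invariant sets, which play the role of the full bases.

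### 4.1 An algorithm for affine sets

**Lemma 9.** *If $S$ is affine, then $m(\psi,S,k)$ can be computed in polynomial time.*

*Proof.* Let $S=\{C|x\rangle:x\in T\}$. Apply $C^\dagger$ to each of the first $k$ sites and measure these sites in the computational basis. The outcome is uniform on an affine subspace $R$, which the Gottesman–Knill algorithm computes. Therefore $m(\psi,S,k)$ equals $1/|R|$ if $R$ meets $T^k$, and equals $0$ otherwise. Gaussian elimination decides which case holds. ∎

### 4.2 Hardness with a non-flat envelope

**Theorem 10.** *A compact set whose envelope is not flat is hard.*

We reduce from two standard problems.

**Theorem 11 (Schaefer [9]; Håstad [15]).**

1. *Positive 1-in-3-SAT is NP-complete. In this problem we are given triples of Boolean variables, and ask for an assignment that sets exactly one variable of each triple to $1$.*
2. *Fix a prime $p$. Given $J$ linear equations over $\mathbb F_p$, it is NP-hard to distinguish the case where some assignment violates at most $0.1J$ of them from the case where every assignment violates at least $0.4J$.*

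*Proof of Theorem 10.* Let $K\subseteq\mathbb C^V$ have envelope $w$, and let $T$ be the support of $w$.

**Case 1: $T$ is not affine.** A generic combination of vectors of $K$ gives a vector $u\in\operatorname{hull}K$ whose support is exactly $T$. Given an instance of positive 1-in-3-SAT, let $A$ be the solution set over $\mathbb F_p$ of the equations $x_i+x_j+x_l=1$, one for each triple.

First let $p=2$. There are $a_1,a_2,a_3\in T$ with $a_1+a_2+a_3\notin T$. Identify the plane $\{x\in\mathbb F_2^3:x_1+x_2+x_3=1\}$ with a two-qubit register. On this plane put $\ell(x)=x_1a_1+x_2a_2+x_3a_3$, and let $\pi$ be the cyclic shift of coordinates. Let $K'$ be the gadget consisting of the functions
$$
x\mapsto u_0(\ell(x))\,u_1(\ell(\pi x))\,u_2(\ell(\pi^2x)),\qquad u_0,u_1,u_2\in K .
$$
All of them vanish at $(1,1,1)$. Substituting $u$ for every factor shows that $\operatorname{hull}K'$ contains $\beta$ times the indicator of the other three points, for some $\beta>0$. Take
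$$
\psi=\sum_{x\in A}\ \bigotimes_{\text{triples }(i,j,l)}|x_i,x_j,x_l\rangle ,
$$
with one site for each triple. Then $\|\psi\|_{K'}\ge\beta^n$ if the instance is satisfiable, and $\|\psi\|_{K'}=0$ otherwise. So $K'$ is hard, and hence so is $K$.

Now let $p$ be odd. Consider all subsets of $\mathbb F_p$ of the form $\bigcap_j\ell_j^{-1}(T)$, where the $\ell_j:\mathbb F_p\to V$ are affine maps. This family is closed under intersections and invertible affine substitutions. For odd $p$, a set that contains the line through any two of its points is affine. So the family has a proper subset of $\mathbb F_p$ with at least two elements. Choose such a member $R$ of minimum size.

If $x,y\in R$ are distinct, then $R\cap(x+y-R)$ contains both, so minimality gives $R=x+y-R$. A third element $z$ would also give $R=x+z-R$. Then $R$ would be invariant under translation by $y-z$, and so would equal $\mathbb F_p$. Hence $|R|=2$, and after a substitution we have $\bigcap_j\ell_j^{-1}(T)=\{0,1\}$.

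Let $K'$ consist of the functions
$$
x\mapsto\prod_ju_j(\ell_j(x))\,u'_j(\ell_j(1-x)),\qquad u_j,u'_j\in K .
$$
They vanish outside $\{0,1\}$. Substituting $u$ for every factor shows that $\beta1_{\{0,1\}}\in\operatorname{hull}K'$ for some $\beta>0$. Take $\psi=1_A$, with one site for each variable. Since $p\ge3$, the Boolean points of $A$ are exactly the satisfying assignments. Again $\|\psi\|_{K'}\ge\beta^n$ for satisfiable instances and $\|\psi\|_{K'}=0$ for the others.

**Case 2: $T$ is affine, but $w$ is not constant on $T$.** Choose an affine map $\ell:\mathbb F_p\to T$ with $w(\ell(0))=\max w>w(\ell(1))$. Let $K'$ be the gadget consisting of the functions
$$
x\mapsto w(\ell(0))^{1-p}\prod_{h\in\mathbb F_p\setminus\{0\}}u_h(\ell(hx)),\qquad u_h\in K .
$$
Its envelope equals $1$ at $0$, and equals a single constant $\theta\in(0,1)$ at every other point. Take all the $u_h$ equal to one vector that attains $w$ at $\ell(0)$, and adjust the overall phase. This gives a vector $g\in\operatorname{hull}K'$ with
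$$
g(0)=1,\qquad g(x)=\zeta\ \text{ for all }x\ne0,\qquad |\zeta|\le\theta .
$$
Put $\sigma=\theta$ if $|\zeta|=\theta$, and $\sigma=|\zeta|/\theta$ otherwise. In both cases $\sigma<1$.

Let $e_1(y)=0,\dots,e_J(y)=0$ be affine equations in $\nu$ variables. Choose $N=O(\nu)$ with $2p^\nu\sigma^N\le1$ and $2p^\nu\theta^{0.1N}\le1$. On $n=JN$ sites, put
$$
\psi=\sum_{y\in\mathbb F_p^\nu}\ \bigotimes_{i=1}^J|e_i(y)\rangle^{\otimes N}.
$$
Let $y^*$ be an assignment that violates the fewest equations, say $v$ of them. We claim that
$$
\tfrac12\theta^{Nv}\le\|\psi\|_{K'}\le p^\nu\theta^{Nv}. \tag{3}
$$
The upper bound is the triangle inequality. For the lower bound we must rule out cancellation between different assignments.

Suppose $|\zeta|=\theta$, and place $g$ on every site. All optimal assignments then contribute the same term, which has modulus $\theta^{Nv}$. Every other term has modulus at most $\sigma^N\theta^{Nv}$.

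Suppose instead that $|\zeta|<\theta$. Place $g$ on the sites of the equations satisfied by $y^*$. On the sites of any other equation $i$, place a vector of $K'$ that has modulus $\theta$ at $e_i(y^*)$. The term of $y^*$ has modulus $\theta^{Nv}$, and the other assignments $y$ are of two kinds.

- If $y$ violates an equation that $y^*$ satisfies, its term has modulus at most $\sigma^N\theta^{Nv}$.
- Otherwise $e_i(y)=e_i(y^*)$ for all $i$. Indeed, if $e_i(y)\ne e_i(y^*)$, then some point on the line through $y$ and $y^*$ would satisfy equation $i$ as well, contradicting optimality. So the term of $y$ equals that of $y^*$.

For either value of $|\zeta|$, the small terms have total modulus at most $p^\nu\sigma^N\theta^{Nv}\le\frac12\theta^{Nv}$. This proves (3).

By (3) and the choice of $N$, we get $\|\psi\|_{K'}\ge\theta^{0.2n}$ when $v\le0.1J$, and $\|\psi\|_{K'}\le\theta^{0.3n}$ when $v\ge0.4J$. So $K'$ is hard, and hence so is $K$. ∎

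### 4.3 Hardness with full Pauli orbits

**Theorem 12.** *A compact Pauli-invariant set of unit vectors is hard unless, up to phases, it is a single stabilizer basis.*

We first prove a numerical criterion for hardness, by a reduction from independent set. We then show that every set other than a stabilizer basis leads, through gadgets and limits, to a set that meets the criterion. Write $\alpha(G)$ for the independence number of a graph $G$.

**Theorem 13 ([16, 17]; see [18] for explicit constants).** *There is an $\varepsilon_0\in(0,1]$ for which the following is NP-hard. Given a graph $G$ on $\nu$ vertices of degree at most $3$ and an integer $s$, distinguish $\alpha(G)\ge s$ from $\alpha(G)\le s-\varepsilon_0\nu$.*

Put $\eta=\varepsilon_0/28$. Call a set $K\subseteq\mathbb C^V$ *standard* if it is compact, Pauli-invariant, and scaled so that $\max_{u\in K}\|u\|_\infty=1$. For such a set define
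$$
r(K)=\max_{u\in K}\|u\|_2,\qquad a(K)=\max_{u\in K}\|\hat u\|_\infty .
$$
With $D=|V|$, we have $1\le r(K)\le a(K)\le\sqrt D\,r(K)$.

**Lemma 14.** *A standard set $K$ with $r(K)<a(K)^\eta$ is hard.*

#### 4.3.1 The code construction

The following gadget simulates one vertex of the graph. Up to a small error, it lets us choose either an unbiased vector with a bonus factor $\Lambda$, or some other unit vector with no bonus.

**Lemma 15.** *Under the hypothesis of Lemma 14, there is a gadget $K'$ over $K$, on a register of some size $Q$, and a number $1<\Lambda\le Q^{1/24}$ such that:*

1. *$\operatorname{hull}K'$ contains $|0\rangle$ and $\Lambda|+\rangle$;*
2. *$K'\subseteq\Lambda^{\varepsilon_0/2}\operatorname{hull}H$, where $H$ consists of all unit vectors and all vectors $\Lambda f$ with $f$ unbiased.*

*Proof.* Write $r=r(K)$ and $a=a(K)$, and note that $a>1$. Choose $\rho>1$ with $\rho^2r<a^\eta$. By (2), there is a finite set $K_0\subseteq K$ with $K\subseteq\rho\operatorname{hull}K_0$. Choose an integer $\kappa$ with $\rho^{2\kappa}\ge2|K_0|$.

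Let $N$ be a sufficiently large constant. Let $Q$ be the least power of $p$ with $Q\ge a^{24N/13}$, and put $\Lambda=a^N/\sqrt Q$. Then
$$
a^{N/14}\le a^{N/13}/\sqrt p\le\Lambda\le a^{N/13}\le Q^{1/24}. \tag{4}
$$
Let $W$ be a register of size $Q$, and let $\ell_1,\dots,\ell_N:W\to V$ be independent, uniformly random linear maps. For $\mathbf u=(u_1,\dots,u_N)$ define
$$
F_{\mathbf u}(y)=Q^{-1/2}\prod_{j=1}^N\hat u_j(\ell_j(y)),\qquad
\Sigma_{\mathbf u}=\sum_{\substack{y_1,\dots,y_\kappa\in W\\ \text{linearly independent}}}\ \prod_{i=1}^\kappa|F_{\mathbf u}(y_i)|^2 .
$$

Suppose that all $u_j\in K_0$. For $y\ne0$, Parseval's identity gives $\mathbb E|F_{\mathbf u}(y)|^2\le r^{2N}/Q$. The values of $F_{\mathbf u}$ at linearly independent points are independent random variables, so $\mathbb E\,\Sigma_{\mathbf u}\le r^{2N\kappa}$. By Markov's inequality and a union bound, the inequality
$$
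\Sigma_{\mathbf u}\le(\rho r)^{2N\kappa} \tag{5}
$$
holds for all such $\mathbf u$ at once, except with probability at most $|K_0|^N\rho^{-2N\kappa}\le2^{-N}$.

Next, $a\le\sqrt D\,r\le\sqrt D\,a^{1/28}$ gives $a\le D^{14/27}$, and hence $Q\le pD^{112N/117}$. The probability that the $\ell_j$ have a common nonzero kernel vector is at most $Q/D^N$, which tends to zero. We may therefore fix maps $\ell_j$ that satisfy (5) and have trivial common kernel. They depend only on $K$, so the reduction itself uses no randomness.

Let $K'$ consist of the unitary Fourier transforms of the vectors $F_{\mathbf u}$ with all $u_j\in K$.

To prove property 1, use Pauli invariance to pick $u\in K$ with $u(0)=1$. Averaging its products with all characters gives a vector of $\operatorname{hull}K$ whose Fourier transform is the constant $1$. Likewise, pick $u\in K$ with $\hat u(0)=a$. Averaging its translates gives a vector of $\operatorname{hull}K$ whose Fourier transform is $a1_{\{0\}}$.

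Using the first vector in every position gives $F_{\mathbf u}=|+\rangle$. Using the second gives $F_{\mathbf u}=\Lambda|0\rangle$, because the common kernel is trivial. The unitary Fourier transform exchanges $|0\rangle$ and $|+\rangle$, so property 1 follows by multilinearity.

To prove property 2, first let all $u_j\in K_0$ and write $F=F_{\mathbf u}$. There is a subspace $U\subseteq W$ of dimension less than $\kappa$ with
$$
\sum_{y\notin U}|F(y)|^2\le(\rho r)^{2N}.
$$
Otherwise, summing over $y_\kappa$ outside the span of $y_1,\dots,y_{\kappa-1}$, then over $y_{\kappa-1}$, and so on, would contradict (5).

Every entry of $F$ has modulus at most $\Lambda$. So $F$ is the sum of one vector of norm at most $(\rho r)^N$ and at most $p^\kappa$ computational basis vectors, each with a coefficient of modulus at most $\Lambda$. The unitary Fourier transform sends basis vectors to unbiased vectors. Passing from $K_0$ to $K$ costs a factor $\rho^N$, so
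$$
K'\subseteq\rho^N\big((\rho r)^N+p^\kappa\big)\operatorname{hull}H .
$$
For large $N$, the factor is at most $a^{\eta N}$. By (4), this is at most $\Lambda^{14\eta}=\Lambda^{\varepsilon_0/2}$. ∎

#### 4.3.2 The graph construction

Let $G=([\nu],E)$ have degree at most $3$. Give each vertex two sites, each a copy of $W$, and define the stabilizer vector
$$
\psi_G=\sum_{x\in W^\nu}\omega^{\sum_{ij\in E}x_i\cdot x_j}\ \bigotimes_{i=1}^\nu|x_i\rangle|x_i\rangle .
$$

**Lemma 16.** $\ \Lambda^{2\alpha(G)}\le\|\psi_G\|_{K'}\le\Lambda^{2\alpha(G)+\varepsilon_0\nu}$.

*Proof.* For the lower bound, take a maximum independent set. Place $\Lambda|+\rangle$ on both sites of each of its vertices, and place $|0\rangle$ on all other sites. Every edge has an endpoint with $x_i=0$, so every surviving phase equals $1$. The overlap is $\Lambda^{2\alpha(G)}$.

For the upper bound, by (1) and Lemma 15 it suffices to show that $\|\psi_G\|_H\le\Lambda^{2\alpha(G)}$. Place a vector of $H$ on each site. Let $I$ be the set of vertices that receive at least one bonus factor $\Lambda$. Remove these factors, whose product is at most $\Lambda^{2|I|}$.

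Let $f_i$ be the complex conjugate of the pointwise product of the two unit vectors now at vertex $i$. By Cauchy–Schwarz, $\|f_i\|_1\le1$. For $i\in I$, one of the two vectors is unbiased, so $\|f_i\|_2=Q^{-1/2}$. The remaining overlap is
$$
Z=\sum_{x\in W^\nu}\omega^{\sum_{ij\in E}x_i\cdot x_j}\prod_if_i(x_i).
$$

Take a maximal induced matching in $G[I]$, with $\mu$ edges. Here *induced* means that no other edge joins two matched vertices. Deleting the matched vertices and their neighbors removes at most $6\mu$ vertices from $I$. By maximality, what remains is independent. Thus
$$
|I|\le\alpha(G)+6\mu .
$$

Fix $x_i$ at every unmatched vertex of $G$. Up to a phase, the sum over the matched vertices splits into one factor for each matching edge $ij$. This factor has the form
$$
\sum_{x,y\in W}\chi(x)f_i(x)\,\omega^{x\cdot y}\,\chi'(y)f_j(y)
$$
for characters $\chi$ and $\chi'$. The matrix $(\omega^{x\cdot y})$ has operator norm $\sqrt Q$, so the factor has modulus at most $Q^{-1/2}$. Summing over the fixed variables and using $\|f_i\|_1\le1$ gives $|Z|\le Q^{-\mu/2}$. The full overlap is therefore at most
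$$
\Lambda^{2|I|}Q^{-\mu/2}\le\Lambda^{2\alpha(G)}\big(\Lambda^{12}Q^{-1/2}\big)^\mu\le\Lambda^{2\alpha(G)} . \qquad ∎
$$

*Proof of Lemma 14.* The vector $\psi_G$ has $2\nu$ sites. In the two cases of Theorem 13, Lemma 16 gives $\|\psi_G\|_{K'}\ge\Lambda^{2s}$ and $\|\psi_G\|_{K'}\le\Lambda^{2s-\varepsilon_0\nu}$ respectively. So $K'$ is hard, and hence so is $K$. ∎

#### 4.3.3 Two tests for hardness

We now turn Lemma 14 into two conditions that involve no constants. Write $K^{\circ N}$ for the set of pointwise products of $N$ vectors of $K$. It is a gadget over $K$, and it is standard whenever $K$ is.

**Lemma 17.** *A standard set $K$ is hard in each of the following cases.*

* **(a)** *$r(K)=1$, and some unit vector in $K$ has at least two nonzero entries.*
* **(b)** *No vector in $K$ has two entries of modulus $1$, but some vector in $K$ has one entry of modulus $1$ and another nonzero entry.*

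*Proof.* Let $q:V\to\mathbb C$ be a random quadratic phase, as defined in Appendix A. It satisfies $|q|=1$ and $q(0)=1$, and multiplication by $q$ is a Clifford. Thus $qK$ is a standard gadget over $K$ with $r(qK)=r(K)$. Appendix A verifies that
$$
\mathbb E\big[q(x)q(y)\overline{q(x')q(y')}\big]=
\begin{cases}1&\text{if }\{x,y\}=\{x',y'\}\text{ as multisets},\\0&\text{otherwise.}\end{cases} \tag{6}
$$

**(a)** Let $u$ be the given unit vector. By (6),
$$
\mathbb E\Big|\sum_xq(x)u(x)\Big|^4=2-\sum_x|u(x)|^4>1 .
$$
So $a(qK)>1=r(qK)$ for some $q$, and Lemma 14 applies.

**(b)** By compactness, there is a $\gamma<1$ such that the second-largest modulus of an entry is at most $\gamma$ in every vector of $K$. Then $|v(x)v(y)|\le\gamma^N$ for all $v\in K^{\circ N}$ and $x\ne y$. Also $r(K^{\circ N})>1$, as witnessed by the $N$th power of the vector in the hypothesis.

Choose a longest vector $v\in K^{\circ N}$. After applying a Pauli operator, we may assume that its largest entry is $v(0)=s\in(0,1]$. Put $\delta^2=\sum_{x\ne0}|v(x)|^2$, with $\delta\ge0$. Since $s^2+\delta^2>1$, we have
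$$
0<\delta\le\sqrt D\,\gamma^{N/2},\qquad s\ge s^2>1-\delta^2,\qquad r(K^{\circ N})\le1+\delta^2 .
$$

Let $X=\sum_{x\ne0}q(x)v(x)$. Setting some of the arguments in (6) to zero gives $\mathbb EX=\mathbb EX^2=0$ and $\mathbb E|X|^2=\delta^2$. So $Y=\operatorname{Re}X$ has mean zero and variance $\delta^2/2$. It also satisfies $|Y|\le\sqrt D\,\delta$. If $Y^*$ is the largest value of $Y$, then
$$
0\le\mathbb E\big[(Y^*-Y)(Y+\sqrt D\,\delta)\big]=Y^*\sqrt D\,\delta-\delta^2/2 .
$$
Hence, for some $q$,
$$
a(qK^{\circ N})\ge s+Y^*\ge1-\delta^2+\frac{\delta}{2\sqrt D},
\qquad\text{while}\qquad r(qK^{\circ N})\le1+\delta^2 .
$$
As $N$ grows, $\delta$ stays positive and tends to zero. The gain in $a$ is linear in $\delta$, whereas the gain in $r$ is at most quadratic. So Lemma 14 applies to $qK^{\circ N}$ for large $N$. ∎

#### 4.3.4 Arbitrary Pauli-invariant sets

*Proof of Theorem 12.* Let $S\subseteq\mathbb C^V$ be a compact Pauli-invariant set of unit vectors that is not hard. It is enough to show that $S$ contains a stabilizer state. Indeed, a Clifford taking that state to $|0\rangle$ turns $S$ into a standard set with $r=1$. By Lemma 17(a), every vector in this set is a computational basis state up to phase. By Pauli invariance, all basis states occur.

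Rescale $S$ to a standard set $K$, which is not hard either. The *peak set* of a vector of $K$ is the set of points at which it has modulus $1$. Choose $u\in K$ whose peak set $T$ is as large as possible. Subject to that, choose $u$ so that the affine span of $T$ has the least possible dimension. After applying a Pauli operator, we may assume that $u(0)=1$. The affine span of $T$ is then a subspace $B$. We will show that $u$ is a multiple of a stabilizer state.

By compactness of the torus, there are integers $N_j\to\infty$ with $u(x)^{N_j}\to1$ for all $x\in T$. The sets $K^{\circ N_j}$ all lie in one compact set. After passing to a subsequence, they converge in Hausdorff distance to a compact set $L$. This set is Pauli-invariant and contains $1_T$, so it spans $\mathbb C^V$. By Lemma 6, $L$ is not hard.

Every $v\in L$ satisfies $\|v\|_\infty\le1$. Moreover, the support $R$ of $v$ is contained in a peak set. Otherwise, compactness would give
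$$
\gamma:=\max_{u'\in K}\prod_{x\in R}|u'(x)|<1,
$$
and then $\prod_{x\in R}|v(x)|\le\lim_j\gamma^{N_j}=0$, which is impossible.

Choose coordinates on $B$ and define
$$
L'=\Big\{\,|T|^{-1}\,\widehat{v|_B}:v\in L\Big\}.
$$
This is a Pauli-invariant gadget over $L$, so it is not hard. Each $v\in L$ has at most $|T|$ nonzero entries, so all entries of vectors in $L'$ have modulus at most $1$. The image of $1_T$ takes the value $1$ at $0$. Hence $L'$ is standard.

**Step 1: $T=B$.** Suppose that the image of $v\in L$ has modulus $1$ at points $z$ and $z'$. Then $v$ has $|T|$ nonzero entries in $B$. So its support $R$ is a peak set of maximum size that lies in $B$. By the choice of $u$, the affine span of $R$ is all of $B$.

Equality in the triangle inequality forces both $\omega^{z\cdot x}v(x)$ and $\omega^{z'\cdot x}v(x)$ to be constant on $R$. Thus $(z-z')\cdot x$ is constant on $R$, and hence on $B$. This gives $z=z'$.

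So no vector of $L'$ has two entries of modulus $1$. By Lemma 17(b), the Fourier transform of $1_T$ on $B$ vanishes away from $0$. Therefore $1_T$ is constant on $B$, which means that $T=B$.

**Step 2: the phases of $u$ on $B$.** Since $|T|=|B|$, Parseval's identity gives $r(L')=1$. Fix $h\in B$. The vectors $x\mapsto u(x)^{N_j-1}u(x+h)$ belong to $K^{\circ N_j}$. They converge to a vector of $L$ that equals $\overline{u(x)}\,u(x+h)$ on $B$.

This function has modulus $1$ throughout $B$, so its image in $L'$ is a unit vector. By Lemma 17(a), that image has only one nonzero entry. The function is therefore a multiple of a character $\chi_h$ of $B$. Evaluating at $0$ identifies the multiple, and we obtain
$$
u(x+h)=u(h)\,\chi_h(x)\,u(x)\qquad(x,h\in B). \tag{7}
$$
Applying (7) at $x=0,h,\dots,(p-1)h$ gives $1=u(h)^p\chi_h(h)^{p(p-1)/2}$. Squaring gives $u(h)^{2p}=1$.

**Step 3: $u$ vanishes outside $B$.** Let $N$ be any positive multiple of $2p$. Average each vector of $K^{\circ N}$ over the cosets of $B$. The result is a Pauli-invariant gadget over $K$ on the register $V/B$, so it is not hard. It is standard, because $u^N$ has average $1$ on $B$ by Step 2.

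No vector in this gadget has two entries of modulus $1$. Otherwise a product of vectors of $K$ would have modulus $1$ on two whole cosets, and each factor would have a peak set of size at least $2|T|$. Applying Lemma 17(b) to the image of $u^N$ now gives
$$
\sum_{x\in y+B}u(x)^N=0\qquad\text{for every }y\notin B .
$$
So all positive power sums of the numbers $u(x)^{2p}$, for $x\in y+B$, are zero. By Newton's identities, the numbers themselves are zero.

**Conclusion.** Take $h\in B$, and let $\chi$ be any of the $|V|/|B|$ characters of $V$ that extend $\chi_h$. By (7) and Step 3,
$$
\overline{\chi(x)}\,u(x+h)=u(h)\,u(x)\qquad\text{for all }x\in V .
$$
Thus $u$ is an eigenvector of $|V|$ Pauli operators that are distinct up to phase. It is a multiple of a stabilizer state, as required. ∎

## Appendix A: Moments of Quadratic Phases

Quadratic phases are familiar from the construction of mutually unbiased bases [19]. Identity (6) is standard, and we include a proof for completeness.

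For odd $p$, let
$$
q(x)=\omega^{\sum_jc_jx_j+\sum_{j\le l}c_{jl}x_jx_l},
$$
with independent uniform coefficients in $\mathbb F_p$. For $p=2$, regard the coordinates as integers in $\{0,1\}$ and let
$$
q(x)=i^{\sum_jc_jx_j}(-1)^{\sum_{j<l}c_{jl}x_jx_l},
$$
with independent uniform $c_j\in\mathbb Z_4$ and $c_{jl}\in\mathbb Z_2$. Multiplication by $q$ is a product of $Z$, phase and controlled-$Z$ gates, so it is a Clifford.

The expectation in (6) equals $1$ when the two multisets agree. Conversely, suppose that it is nonzero. Averaging over each coefficient shows that the corresponding monomial has the same sum over $\{x,y\}$ as over $\{x',y'\}$, with respect to the modulus of that coefficient.

For odd $p$, this says that
$$
x+y=x'+y'\qquad\text{and}\qquad xx^{\mathsf T}+yy^{\mathsf T}=x'x'^{\mathsf T}+y'y'^{\mathsf T}.
$$
It follows that $(x-y)(x-y)^{\mathsf T}=(x'-y')(x'-y')^{\mathsf T}$, so $x-y=\pm(x'-y')$. Together with the first equation, this shows that the multisets agree.

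For $p=2$, the linear monomials give $x_j+y_j=x'_j+y'_j$ as integers. So both pairs differ on the same set $\Delta$ of coordinates, and all four vectors agree outside $\Delta$. For $j,l\in\Delta$, the sum $x_jx_l+y_jy_l$ equals $1$ exactly when $x_j=x_l$. The quadratic monomials therefore force $x'$ to agree on $\Delta$ either with $x$ or with its complement $y$. Again the multisets agree. ∎
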